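# CSD: Cellwise Squared Difference and the Exact Batch Size of Tuning-Free Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration losses are evaluated on mini-batches, while calibration itself is wanted for the decisions it supports. Expected Squared Difference (ESD) showed that three examples suffice for an unbiased, hyperparameter-free loss on a scalar confidence. However, decisions depend on the whole vector of class probabilities. We determine exactly how large a batch must be for a loss to control the regret of those decisions. With $C$ classes the answer is $2C-1$, for every number of actions from three upward. If a decision is made through comparisons that each involve at most $s<C$ classes, the answer is $2s$. In particular, four examples suffice for class-weighted classification with any number of classes. These values are attained by Cellwise Squared Difference (CSD), an explicit, unbiased and tuning-free extension of ESD. A power of CSD bounds swap regret under every distribution. With one example fewer, no bounded loss, biased or unbiased, separates calibration from constant regret.

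## 1 Introduction

A calibrated classifier can be used by decision makers whose utilities were unknown at training time. Each acts as if the predicted probabilities were correct, and none gains by systematically replacing one action with another. A calibration loss is useful to them when a small value of the loss gives an approximate form of this guarantee.

Training imposes a second requirement, since the loss has to be computed from a mini-batch. Yoon et al. (2023) met this requirement with ESD. Their idea is to let a sampled confidence serve as the threshold, which removes bins and bandwidths and permits an unbiased estimator. It is not clear how far this idea extends. The region in which an action is chosen is a polytope of dimension $C-1$, and its number of facets grows with the number of actions. Pinning each facet to its own sample points takes on the order of $C^2$ points even for a simplex.

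We show that all facets can share the same few points. Our contributions are the following.

- **A loss for all finite decision tasks.** We construct CSD, which has an unbiased estimator on batches of size
$$m^*=\min(2s,\,2C-1),\qquad 2\le s\le C.$$
It vanishes exactly at calibration. It bounds the swap regret of every task whose comparisons involve at most $s$ classes, for all numbers of actions at once (Theorem 2). The choice $s=C$ covers all utilities.
- **A matching lower bound.** No bounded function of fewer than $m^*$ examples has such a guarantee (Theorem 3).
- **A general inequality.** The upper bound follows from an inequality for conditional moments that is uniform over distributions (Theorem 1). It also gives a rank statistic of order four that controls the multivariate Kolmogorov–Smirnov discrepancy in every dimension.

The batch sizes are exact, but the exponent in the regret bound comes from Ramsey's theorem and is extremely small. We make no claim that it is optimal, and we report no experiments.

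## 2 Related Work

**Trainable calibration losses** include MMCE (Kumar et al., 2018), soft binning (Karandikar et al., 2021) and the mini-batch loss of Dong et al. (2026). Squared kernel calibration errors have unbiased estimators on two examples (Widmann et al., 2019). ESD uses three. It is a Cramér–von Mises version, in the sense of Stute (1997), of the error of Gupta et al. (2021). Sums of squared, unnormalized bin errors also underlie the truthful measures of Hartline et al. (2025).

For **decision guarantees**, Zhao et al. (2021) and Roth and Shi (2024) control the bias of predictions on best-response regions, and we use the same reduction. Rossellini et al. (2025) and Bairaktari et al. (2026) give binary measures that bound regret and can be estimated from large samples. These works do not determine the batch size that such a guarantee requires. Gopalan et al. (2024) show, under a complexity assumption, that multiclass decision calibration cannot be audited in time polynomial in $C$. Our constants are consistent with that result.

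Our **proof techniques** have several sources. Bárány and Lehel (1987) cover point sets by boxes spanned by pairs of their points. Sequences with constant signs of divided differences, or of projected determinants, are studied by Eliáš and Matoušek (2013) and Eliáš et al. (2014). The interpolation formula is the generalized Newton formula (Mühlbach, 1979). Inferring a point's behavior from its neighbors in a homogeneous sequence is the idea behind distality (Simon, 2013). The averaging in Lemma 1.1 follows the inference-dimension argument of Kane et al. (2017), and the exhaustion in Theorem 1 is in the style of Vitali's covering theorem.

## 3 Problem Setup

### 3.1 Calibration and Decision Regret

Let $Z$ be a prediction in the probability simplex $\Delta\subset\mathbb R^C$, let $Y$ be the one-hot label, and let $P$ be their joint law. Put $R=Y-Z$. The law $P$ is *calibrated* if $\mathbb E[R\mid Z]=0$. Norms are Euclidean, so $\|R\|\le\sqrt2$. We write $I(\cdot)$ for an indicator.

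A *task* consists of utility vectors $u_1,\dots,u_K\in[0,1]^C$ and a rule $\delta(z)\in\arg\max_a\langle u_a,z\rangle$. Its swap regret is
$$\max_{\phi:[K]\to[K]}\mathbb E\,\langle u_{\phi(\delta(Z))}-u_{\delta(Z)},\,Y\rangle .$$

The task is *$s$-local* if $\delta(z)$ is determined by the signs of those comparisons $\langle u_a-u_b,z\rangle$ for which $u_a-u_b$ has at most $s$ nonzero entries. Signs take values in $\{-1,0,1\}$. With ties broken by index, every task is $C$-local. Choosing the class with the largest weighted score $w_iz_i$, or any fixed number of top classes, is $2$-local.

Let $\mathrm{Reg}_{s,K}(P)$ be the supremum of the swap regret over $s$-local tasks with at most $K$ actions.

### 3.2 Calibration Losses on Mini-Batches

A *batch loss of size $m$* is a bounded measurable function $h$ of $m$ independent examples from $P$, possibly randomized. Write $\bar h(P)$ for its mean. We say that $h$ *certifies* $\mathrm{Reg}_{s,K}$ if, for every $\varepsilon>0$,
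$$\inf\{\bar h(P):\mathrm{Reg}_{s,K}(P)\ge\varepsilon\}>\sup\{\bar h(P):P\text{ calibrated}\}.\tag{1}$$
Condition (1) asks for neither a rate nor a zero mean at calibration. Our lower bound excludes even this weak property.

## 4 CSD: Cellwise Squared Difference

We first work in a general setting. Let $X=(X^{(1)},\dots,X^{(J)})$ consist of $J$ *views*, each in $\mathbb R^d$ and each having a density. The views may be arbitrarily dependent. Let $R$ be a jointly distributed random vector with $\|R\|\le2$. Write $\mu$ for the law of $X$, and put
$$\nu(G)=\mathbb E[R\,I(X\in G)].$$

For $q_0,\dots,q_r\in\mathbb R^d$, let $D_r(q_0,\dots,q_r)$ be the determinant whose $i$-th row is $1$ followed by the first $r$ coordinates of $q_i$. A list of *anchors* $S=(a_1,\dots,a_k)$ defines the *walls*
$$x\mapsto D_r\big(a_i^{(j)},\dots,a_{i+r-1}^{(j)},x^{(j)}\big),\qquad 1\le r\le d,\quad 1\le i\le k-r+1,\quad 1\le j\le J.$$
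Thus each run of at most $d$ consecutive anchors gives one hyperplane in each view. A *cell* is a maximal set on which every wall has a constant nonzero sign. Define
$$\Psi(S)=\sum_{\text{cells }G}\|\nu(G)\|^2,\qquad \Phi=\mathbb E_{S\sim\mu^k}\Psi(S).$$
If $(X',R')$ is an independent copy of $(X,R)$, then
$$\Phi=\mathbb E\big[\langle R,R'\rangle\,I(X\text{ and }X'\text{ lie in the same cell of }S)\big].\tag{2}$$
Hence $\Phi$ has an unbiased estimator on $k+2$ examples.

A *tile* is a product of $J$ open $d$-dimensional simplices, one in each view.

**Theorem 1.** *Suppose that $k=2d$, or that $J=1$ and $k=2d-1$. There are $A_0<\infty$ and $\alpha\in(0,1]$, depending only on $d$ and $J$, such that every tile $T$ satisfies*
$$\|\nu(T)\|\le A_0\,\Phi^\alpha .$$

*Proof.* Consider first $d=J=k=1$. The interval between two anchors is a difference of two half-lines, so $\Psi(a,a')\le3\Psi(a)+3\Psi(a')$. This case therefore follows from the case $k=2$, and we exclude it from now on.

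In each view there are at most $kd$ walls. They cut a simplex into boundedly many polytopes, each of which can be triangulated with boundedly many simplices. So there is $B=B(d,J)\ge2$ such that, for almost every $S$:

- there are at most $B$ cells;
- a tile minus any union of cells is, up to a null set, a union of at most $B$ disjoint tiles.

Let $T$ have positive mass, and let $\mu_T$ be $\mu$ conditioned on $T$. Let $U(S)$ be the union of the cells contained in $T$. By Lemma 1.1 below, $\mu(U(S))\ge\gamma\mu(T)$ with probability at least $\gamma$ under $S\sim\mu_T^k$. Under the same law, the mean of $\Psi(S)$ is at most $\Phi/\mu(T)^k$. By Cauchy–Schwarz, some $U=U(S)\subset T$ therefore satisfies
$$\mu(U)\ge\gamma\mu(T),\qquad \|\nu(U)\|\le\sqrt{\frac{B\Phi}{\gamma\,\mu(T)^k}}.\tag{3}$$

Remove $U$, split the remainder into at most $B$ tiles, and repeat in each of them for $t$ levels. Any tile of mass less than $\tau=B^{-2t}$ is set aside instead of being processed. At most $B^t$ tiles are processed or set aside. The tiles left at level $t$ have total mass at most $(1-\gamma)^t$. Since $\|\nu(G)\|\le2\mu(G)$ and $\gamma\le1/2$,
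$$\|\nu(T)\|\le B^t\sqrt{\frac{B\Phi}{\gamma\tau^k}}+2B^t\tau+2(1-\gamma)^t\le\sqrt{B/\gamma}\;B^{(k+1)t}\sqrt\Phi+4(1-\gamma)^t.$$

If $\Phi=0$, let $t\to\infty$. If $0<\Phi\le1$, take
$$t=\left\lfloor\frac{\ln(1/\Phi)}{4(k+1)\ln B}\right\rfloor,\qquad \alpha=\frac{\gamma}{4(k+1)\ln B}\le\frac14.$$
The bound becomes $\sqrt{B/\gamma}\,\Phi^{1/4}+8\Phi^\alpha$. If $\Phi>1$, use $\|\nu(T)\|\le2$. ∎

The lemmas need some notation for a single view. Let $V_r$ be the space of affine functions of the first $r$ coordinates $y_1,\dots,y_r$. If $D_r(q_0,\dots,q_r)\ne0$, a function $f$ has a unique interpolant in $V_r$ at these points. Its coefficient of $y_r$ is the *divided difference* $f[q_0,\dots,q_r]$. We put $f[q_0]=f(q_0)$.

A sequence $p_{-d},\dots,p_0,\dots,p_d$ in $\mathbb R^d$ is *homogeneous* for a family $\mathcal F$ of affine functions if, for each $0\le r\le d$:

- $D_r$ has the same nonzero sign on all $(r+1)$-tuples with increasing indices;
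- for each $f\in\mathcal F$, all divided differences of order $r$ have the same sign, denoted $\sigma_r(f)$.

For $i,j\ge0$ with $1\le r=i+j\le d$, let
$$Q_{ij}=(p_{-i},\dots,p_{-1},p_1,\dots,p_j),\qquad \omega_{ij}(y)=\frac{D_r(Q_{ij},y)}{D_{r-1}(Q_{ij})}.$$
Then $\omega_{ij}$ is the unique element of $V_r$ that vanishes on $Q_{ij}$ and has coefficient $1$ on $y_r$.

Let $G^0$ be the set on which every $\omega_{ij}$ has the same sign as at $p_0$. Define $G^-$ by dropping the condition $(i,j)=(d,0)$, and $G^+$ by dropping the condition $(0,d)$. The conditions for $G^-$ do not involve $p_{-d}$, and those for $G^+$ do not involve $p_d$.

**Lemma 1.1.** *Suppose that $k=2d$, or that $J=1$, $d\ge2$ and $k=2d-1$. There is $\gamma=\gamma(d,J)\in(0,1/2]$ such that every tile $T$ of positive mass satisfies*
$$\mathbb P_{S\sim\mu_T^k}\big(\mu_T(U(S))\ge\gamma\big)\ge\gamma.$$

*Proof.* In view $j$, write the simplex of $T$ as $\{y:f(y)>0\text{ for all }f\in\mathcal L_j\}$, where $|\mathcal L_j|=d+1$. Scale each $f$ by a positive number so that its coefficient of $y_d$ lies in $\{0,\pm1\}$. Put
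$$\mathcal F_j=\{f,\ f+g,\ f-g:\ f,g\in\mathcal L_j\}.$$

Draw $N$ independent points from $\mu_T$. Almost surely, all determinants $D_r$ of distinct sample points are nonzero in every view. Color each $(r+1)$-tuple with increasing indices by the signs of $D_r$ and of the divided differences of $\mathcal F_j$, in all views. The number of colors depends only on $d$ and $J$.

Ramsey's theorem (Ramsey, 1930) states that, for a given tuple size and number of colors, every coloring of the tuples of a sufficiently large finite set has a monochromatic subset of a prescribed size. Apply it successively for $r=0,\dots,d$. For some $N=N(d,J)\ge2$, the sample almost surely contains a subsequence $p_{-d},\dots,p_d$ that is homogeneous for $\mathcal F_j$ in every view $j$.

If $k=2d$, take $S=(p_{-d},\dots,p_{-1},p_1,\dots,p_d)$. Every $Q_{ij}$ is a run of consecutive anchors. In each view, the cell containing $p_0$ therefore lies in $G^0$. By Lemma 1.2 below, this cell is contained in $T$. If $k=2d-1$, Lemma 1.3 gives the same conclusion after deleting either the first or the last anchor.

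There are at most $N^{k+1}$ ways to choose the ordered anchors and the point $p_0$ from the sample. A union bound gives $\mathbb E\,\mu_T(U(S))\ge N^{-(k+1)}$. Since $\mu_T(U(S))\le1$, the claim follows with $\gamma=N^{-(k+1)}/2$. ∎

In the next two lemmas, we change the signs of the coordinates, one after another, so that all $D_r$ are positive on increasing tuples. This does not affect the regions. We then have
$$\operatorname{sign}\omega_{ij}(p_0)=(-1)^j.\tag{4}$$
Call $f$ *left-extreme* if $\sigma_r(f)=1$ for all $1\le r\le d$. Call it *right-extreme* if $\sigma_r(f)=(-1)^r$ for all $1\le r\le d$.

**Lemma 1.2.** *Let the sequence be homogeneous for an affine function $f$. Then*
$$f(y)\ge\min\{f(p_{-1}),f(p_1)\}\qquad\text{for all }y\in G^0.$$
*The same holds on $G^-$ unless $f$ is left-extreme, and on $G^+$ unless $f$ is right-extreme.*

*Proof.* Start at $(i_0,j_0)=(0,0)$. At step $r=1,\dots,d$, increase either $i$ or $j$ by one so that
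$$(-1)^{j_r}\sigma_r(f)\ge0.$$
This is possible because the two choices give opposite parities of $j_r$. Let $q_{r-1}$ be the point added to $Q_{ij}$ at this step, and put $q_d=p_0$.

The interpolants of $f$ at $q_0,\dots,q_r$ and at $q_0,\dots,q_{r-1}$ differ by $f[q_0,\dots,q_r]\,\omega_{i_rj_r}$. The last interpolant is $f$ itself. Hence
$$f(y)=f(q_0)+\sum_{r=1}^d f[q_0,\dots,q_r]\,\omega_{i_rj_r}(y).$$
By (4), every term in the sum is nonnegative on $G^0$. Since $q_0\in\{p_{-1},p_1\}$, the first claim follows.

The dropped conditions can only matter for the term $r=d$, which vanishes if $\sigma_d(f)=0$. Suppose that $\sigma_r(f)=0$ for some $1\le r\le d$. Then $f$ agrees on the whole sequence with an element of $V_{r-1}$. The sequence affinely spans $\mathbb R^d$, so $f\in V_{r-1}$ and $\sigma_d(f)=0$.

In the remaining case, all of $\sigma_1(f),\dots,\sigma_d(f)$ are nonzero and the path is forced. It ends at $(d,0)$ only if $f$ is left-extreme, and at $(0,d)$ only if $f$ is right-extreme. ∎

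Different functions follow different paths, but all paths use the same $2d$ points. This is why the number of anchors does not grow with the number of facets or views.

**Lemma 1.3.** *Let $d\ge2$. Let $\mathcal L$ be a finite family of affine functions that are positive on the sequence and have coefficient of $y_d$ in $\{0,\pm1\}$. Suppose that the sequence is homogeneous for all $f$, $f+g$ and $f-g$ with $f,g\in\mathcal L$. Then all members of $\mathcal L$ are positive on $G^-$, or all are positive on $G^+$.*

*Proof.* If no member is extreme, apply Lemma 1.2. Otherwise, let $g$ be an extreme member with the smallest value at $p_0$. By homogeneity of order zero, every extreme $f\in\mathcal L$ satisfies $f\ge g$ on the whole sequence.

Reversing the sequence and replacing each $y_r$ by $(-1)^ry_r$ keeps all $D_r$ positive. It exchanges $G^-$ with $G^+$, and it exchanges the two kinds of extreme function. We may therefore assume that $g$ is right-extreme.

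By Lemma 1.2, every member that is not left-extreme is positive on $G^-$. This includes $g$. Let $f\in\mathcal L$ be left-extreme. The coefficients of $y_d$ in $f$ and $g$ are $1$ and $(-1)^d$.

If $d$ is even, then $\sigma_d(f-g)=0$. Lemma 1.2 gives $f-g\ge0$ on $G^-$, so $f>0$ there.

If $d$ is odd, then $\sigma_d(f+g)=0$. Also $\sigma_2(-g)=-1$. Thus Lemma 1.2 applies on $G^-$ to both $f+g$ and $-g$. Since $\sigma_1(f)=1$ and $\sigma_1(g)=-1$, the function $f$ increases along the sequence and $g$ decreases. On $G^-$ we obtain
$$f+g>f(p_{-1}),\qquad -g\ge-g(p_{-1})\ge-f(p_{-1}).$$
Adding the two inequalities gives $f>0$. ∎

### 4.1 CSD as a Calibration Loss

Return to $R=Y-Z$, with no assumption on $P$. Put $d=s-1$ and $k=m^*-2$. We use one view for each set of $s$ classes. If $s<C$, then $k=2d$. If $s=C$, there is a single view and $k=2d-1$.

Ties are broken by an infinitesimal perturbation. For each example, draw an independent $\xi$ uniformly from $(0,1)^C$ and put $Z^\eta=Z+\eta\xi$. The view for the class set $M=\{i_0<\dots<i_d\}$ is
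$$X^{(M),\eta}=\frac{(Z^\eta_{i_1},\dots,Z^\eta_{i_d})}{\sum_{i\in M}Z_i^\eta}.$$
For $\eta>0$ it has a density on the open standard simplex. Every wall value is a rational function of $\eta$, so its sign is constant for all sufficiently small $\eta$. We assign examples to cells using these limiting signs. No value of $\eta$ has to be chosen.

Given $m^*$ examples, use the first $k$ as anchors and define
$$h=\langle R_{k+1},R_{k+2}\rangle\,I(\text{examples }k+1\text{ and }k+2\text{ share a cell}),\qquad \mathrm{CSD}_s(P)=\mathbb Eh.$$
Let $\Phi^\eta$ be the quantity (2) for the perturbed views and the unperturbed residual $R$. Since $|h|\le2$, dominated convergence gives
$$\mathrm{CSD}_s(P)=\lim_{\eta\downarrow0}\Phi^\eta.\tag{5}$$

For $C=2$ and atomless predictions, a single anchor gives two cells. In that case CSD is twice the sum of ESD for one class probability and its mirror image.

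**Theorem 2.** *For every $P$, we have $\mathrm{CSD}_s(P)\ge0$, with equality if and only if $P$ is calibrated. There is $\alpha=\alpha(C)\in(0,1]$ such that, for every $K$ and every $P$,*
$$\mathrm{Reg}_{s,K}(P)\le A(C,K)\,\mathrm{CSD}_s(P)^\alpha,$$
*where $A(C,K)$ is polynomial in $K$ for fixed $C$. In particular, one batch loss of size $m^*$ certifies $\mathrm{Reg}_{s,K}$ for all $K$.*

*Proof.* Nonnegativity follows from (5). If $P$ is calibrated, then $\mathbb E[R\mid Z,\xi]=0$, so every $\Phi^\eta$ vanishes.

Conversely, suppose $\mathrm{CSD}_s(P)=0$. By Lemma 2.1 below, $\mathbb E[R\,I(Z\in E)]=0$ for every $E$ in the algebra generated by the signs of the forms $z_i-cz_j$ with rational $c$. This countable algebra separates the points of $\Delta$, so it generates the Borel sets. Hence $\mathbb E[R\mid Z]=0$.

Now fix an $s$-local task. On the event $\delta(Z)=a$ we have $\langle u_b-u_a,Z\rangle\le0$ for all $b$. The swap regret is therefore at most
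$$\sum_a\max_b\big\langle u_b-u_a,\ \mathbb E[R\,I(\delta(Z)=a)]\big\rangle\le\sqrt C\sum_a\big\|\mathbb E[R\,I(\delta(Z)=a)]\big\|.$$
Apply Lemma 2.1 with $n=K^2$. ∎

**Lemma 2.1.** *Let $E\subset\Delta$ be determined by the signs of $n$ linear forms, each with at most $s$ nonzero coefficients. Then*
$$\|\mathbb E[R\,I(Z\in E)]\|\le A_1(C,n)\,\mathrm{CSD}_s(P)^{\alpha(C)},$$
*where $A_1$ is polynomial in $n$ for fixed $C$.*

*Proof.* Fix $(Z,\xi)$. For each form $\ell$, choose a set $M$ of $s$ classes containing its support. The following statements hold for all sufficiently small $\eta$.

- $Z_i=0$ if and only if $Z_i^\eta<\sqrt\eta\,Z_j^\eta$ for some $j\ne i$.
- If $Z$ vanishes on $M$, then $\ell(Z)=0$.
- Otherwise, $\ell(Z)$ is positive, negative or zero according as $\ell(Z^\eta)/\sum_{i\in M}Z_i^\eta$ lies above, below or inside $[-\sqrt\eta,\sqrt\eta]$.

These are at most $2n+C^2$ affine comparisons, each within a single view. They define a set $E_\eta$ such that $I(X^\eta\in E_\eta)\to I(Z\in E)$ pointwise.

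In each view, take the barycentric subdivision of the arrangement that these comparisons induce on the standard simplex. This expresses $E_\eta$, up to a null set, as a disjoint union of tiles. Their number is bounded, uniformly in $\eta$, by a polynomial in $n$ for fixed $C$. Apply Theorem 1 to each tile and let $\eta\downarrow0$. Since $\mathrm{CSD}_s\le2$, we may use the smallest exponent over $2\le s\le C$. ∎

### 4.2 An Estimator for Larger Batches

For any batch size $m\ge m^*$, use the first $k$ examples as anchors and group the others by cell. Then
$$\widehat{\mathrm{CSD}}_s=\frac1{(m-k)(m-k-1)}\sum_{G}\Big(\Big\|\sum_{i\in G}R_i\Big\|^2-\sum_{i\in G}\|R_i\|^2\Big)$$
is an average of copies of $h$, so it is unbiased. Each example requires at most $\binom Cs kd$ determinant signs. The arithmetic cost is polynomial in $m$ and $C$ both for fixed $s$ and for $s=C$.

## 5 Can a Smaller Batch Work?

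A smaller batch cannot work, whatever loss is used. The proof places the predictions near two hidden hyperplanes. A batch reveals the side on which a prediction lies only if enough other predictions are closer to that hyperplane. We make the two orders of closeness opposite.

**Theorem 3.** *Let $m<m^*$. Let $K\ge4$, or let $s=C$ and $K\ge3$. Every batch loss $h$ of size $m$ satisfies*
$$\inf\{\bar h(P):\mathrm{Reg}_{s,K}(P)\ge1/50\}\le\sup\{\bar h(P):P\text{ calibrated}\}.$$

*Proof.* Index the classes by $0,\dots,C-1$. Put
$$n=\min(s,C-1),\qquad r=n-1,\qquad r'=s-1.$$
A loss may ignore examples, so we may assume $m=m^*-1=r+r'+1$.

*The distributions.* For $x\in[-\frac12,\frac12]^n$, set $x_i=0$ for $i>n$. Let $z(x)\in\Delta$ be proportional to the weights
$$w_0=1,\qquad w_n=1+x_n,\qquad w_i=(1+x_i)/C\quad(i\ne0,n).$$
The weights sum to at most $4$, so $z_0,z_n\ge1/8$. Write $W_j(x)=(1,x_1,\dots,x_{j-1})$.

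Fix an integer $L$ and scales $\lambda,\lambda'\in(0,1/200]$. Fix also $\zeta\in\{-1,0,1\}$, and vectors $\beta\in\mathbb R^r$ and $\beta'\in\mathbb R^{r'}$ with entries in $[-\frac1{4C},\frac1{4C}]$.

To generate an example, draw independently and uniformly a level $t\in\{1,\dots,L\}$, coordinates $x_1,\dots,x_{n-2}\in[-\frac12,\frac12]$, and $\theta,\theta'\in[-1,1]$. Set, in this order,
$$x_{n-1}=\langle\beta,W_r(x)\rangle+\lambda^t\theta,\qquad x_n=\langle\beta',W_{r'}(x)\rangle+(\lambda')^{L+1-t}\theta'.\tag{6}$$
Each right-hand side uses only earlier coordinates and lies in $[-\frac12,\frac12]$. Put $\chi=\operatorname{sign}\theta$ and $\chi'=\operatorname{sign}\theta'$. When $C=2$, omit the first equation and put $\chi=1$.

Let $Z=z(x)$, and draw $Y$ with mean
$$Z+\zeta\chi\chi'(e_n-e_0)/8.$$
For $\zeta=0$ this law is calibrated.

*Regret for $\zeta=\pm1$.* Since $z_0x_n=z_n-z_0$ and $z_0x_i=Cz_i-z_0$ for $0<i<n$, the expressions
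$$f(z)=\frac{z_0}{C}\big(x_{n-1}-\langle\beta,W_r(x)\rangle\big),\qquad g(z)=z_0\big(x_n-\langle\beta',W_{r'}(x)\rangle\big)$$
are linear forms in $z$. Each involves at most $s$ classes and has coefficients of absolute value at most $5/4$. Their signs at $Z$ are $\chi$ and $\chi'$. (The form $f$ is not needed when $C=2$.) Moreover, $|g(Z)|\le1/200$ and $g(e_n-e_0)\ge7/4$. Consequently,
$$\zeta\chi\chi'\,\mathbb E[g(Y)\mid Z]\ge\frac7{32}-\frac1{200}>\frac15.\tag{7}$$

We identify forms with their coefficient vectors. All utilities below lie in $[0,1]^C$, and the gains follow from (7).

- For $C\ge3$, take the four utilities $\frac12+(af+bg)/5$ with $a,b\in\{\pm1\}$. This task is $s$-local, and it chooses $(a,b)=(\chi,\chi')$. Flipping $b$ whenever $\zeta a=-1$ gains at least $1/25$.
- For $s=C\ge3$, take the three utilities $\frac12$, $\frac12+\frac25g$ and $\frac12+\frac25\zeta f$. The first is chosen when $\chi'=\zeta\chi=-1$, which has probability $1/4$. Replacing it by the second gains at least $1/50$.
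- For $C=2$, take $\frac12-\frac13g$, $\frac12$ and $\frac12+\frac13(g-\frac1{100})$. The second is chosen exactly when $\chi'=1$. Replacing it by the first if $\zeta=-1$, or by the third if $\zeta=1$, gains more than $1/50$.

*Indistinguishability.* Draw $\beta$ and $\beta'$ independently and uniformly from their cubes, once for the whole batch. We compare $\zeta=0$ with a uniform $\zeta\in\{\pm1\}$.

The $m$ levels are distinct except with probability at most $m^2/L$. Condition on distinct levels. Let $H$ consist of the $r$ examples with the largest levels, and $H'$ of the $r'$ examples with the smallest levels. These sets are disjoint and together omit exactly one example.

Modify (6) by replacing $\theta$ with $0$ on $H$ and $\theta'$ with $0$ on $H'$. Keep the original signs $\chi,\chi'$ in the labels. We claim that, for any $\varepsilon>0$ and suitable scales, this changes the joint law of all coordinates and signs by at most $2\varepsilon$ in total variation.

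The rows $W_r(x)$ on $H$ almost surely form an invertible matrix, as do the rows $W_{r'}(x)$ on $H'$, because the coordinates involved have a joint density. By Lemma 3.1 below and dominated convergence, we can choose $\lambda$ so that the modification on $H$ changes the law of the first $n-1$ coordinates and the signs $\chi$ by at most $\varepsilon$. With $\lambda$ fixed, choose $\lambda'$ so that the modification on $H'$ also costs at most $\varepsilon$. There are finitely many assignments of levels, so these choices can be made for all of them.

Make the modification on $H'$ first. The last coordinates and the signs $\chi'$ are generated from the earlier coordinates using fresh randomness. Making the modification on $H$ afterwards therefore costs at most another $\varepsilon$. This proves the claim.

In the modified experiment, the signs $\chi$ on $H$ and $\chi'$ on $H'$ are independent and uniform. They are also independent of the predictions and of all other signs. If $\zeta$ is uniform, the $m$ products $\zeta\chi\chi'$ are thus independent uniform signs, independent of the predictions. Averaging over them gives conditionally independent labels with means $Z_i$, exactly as for $\zeta=0$.

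The two original mixtures are therefore within $2m^2/L+4\varepsilon$ in total variation. This can be made arbitrarily small. Since $h$ is bounded, the theorem follows. ∎

**Lemma 3.1.** *Let $t_1,\dots,t_m$ be distinct positive integers, and let $H$ index the $r$ largest. Let $W$ be an $m\times r$ matrix whose rows in $H$ form an invertible matrix $W_H$. Let $\beta$ be uniform on a cube in $\mathbb R^r$, and let $\theta$ be independent and uniform on $[-1,1]^m$. Put*
$$o_i=(W\beta)_i+\lambda^{t_i}\theta_i,\qquad \tilde o_i=(W\beta)_i+\lambda^{t_i}\theta_i\,I(i\notin H).$$
*As $\lambda\downarrow0$, the total variation distance between $(o,\operatorname{sign}\theta)$ and $(\tilde o,\operatorname{sign}\theta)$ tends to zero.*

*Proof.* Condition on $(\theta_i)_{i\in H}$, and put $c=W_H^{-1}(\lambda^{t_i}\theta_i)_{i\in H}$. Define
$$\hat\beta=\beta+c,\qquad \hat\theta_i=\theta_i-\lambda^{-t_i}(Wc)_i\quad(i\notin H).$$
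Then $o$ equals $\tilde o$ evaluated at $(\hat\beta,\hat\theta)$. Every exponent in $H$ exceeds every exponent outside $H$. Hence all the shifts are $O(\lambda)$, uniformly in the conditioning. Such shifts change the uniform law by $O(\lambda)$ in total variation, and they change some sign with probability $O(\lambda)$. ∎

Theorems 2 and 3 together show that $m^*$ is the exact minimum batch size. For example, with $1000$ classes, no loss on batches of $512$ certifies all three-action tasks, and $1999$ examples are needed. A loss on four examples certifies all weighted top-five tasks.

## 6 Further Consequences

### 6.1 Can CSD Be Minimized Despite Its Indicators?

The cells move with the predictions. Differentiating with the cells held fixed therefore need not give the gradient of the population loss. In particular, we cannot exchange derivative and expectation as in Appendix D of Yoon et al. (2023). The direction obtained with fixed cells nevertheless works in function space, by the Brier score argument used for multicalibration (Hébert-Johnson et al., 2018).

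Start from any predictor $F_0$. At step $t$, draw $k+1$ fresh examples and predict with $F_t$. Use $k$ of them as anchors, and call the last one $(Z',Y')$. Define $F_{t+1}$ by replacing each prediction $z$ of $F_t$ with
$$\Pi_\Delta\big(z+\rho\,I(z\text{ and }Z'\text{ share a cell})\,(Y'-Z')\big).$$
Here $\Pi_\Delta$ is Euclidean projection, and ties are broken with fresh randomness.

**Theorem 4.** *Run $n$ steps with $\rho=n^{-2/3}$, and choose $F$ uniformly from $F_0,\dots,F_{n-1}$. For every $K$,*
$$\mathbb E\,\mathrm{CSD}_s(F)\le2n^{-1/3},\qquad \mathbb E\,\mathrm{Reg}_{s,K}(F)\le A(C,K)\,(2n^{-1/3})^\alpha.$$
*The expected Brier score of $F$ exceeds that of $F_0$ by at most $2n^{-1/3}$.*

*Proof.* Let $b_t=\mathbb E\|Y-F_t\|^2\in[0,2]$. Projection does not increase the distance to $Y$. Expanding the square and using the definition of $h$ gives
$$b_{t+1}\le b_t-2\rho\,\mathbb E\,\mathrm{CSD}_s(F_t)+2\rho^2.$$
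Summing gives $\mathbb E\,\mathrm{CSD}_s(F)\le1/(\rho n)+\rho$ and $b_t\le b_0+2\rho^2n$. The regret bound follows from Theorem 2 and Jensen's inequality. ∎

### 6.2 A Rank Statistic of Order Four

Let $X\in\mathbb R^J$ have any law, and let $\|R\|\le2$. Treat each coordinate as a view, use two anchors, and break ties at random. The resulting statistic (2) has order four and depends on $X$ only through coordinatewise ranks.

Apply Theorem 1 to $X+\eta\xi$, with $\xi$ uniform on $(0,1)^J$, and to the boxes $\prod_j(-1/\eta,\ t_j+\sqrt\eta)$. Letting $\eta\downarrow0$ gives
$$\sup_{t\in\mathbb R^J}\big\|\mathbb E[R\,I(X\le t)]\big\|\le A_0(J)\,\Phi^{\alpha(J)}.$$
In particular, $\Phi=0$ if and only if $\mathbb E[R\mid X]=0$, with no continuity assumption. The usual way to make such a rank statistic consistent for all laws draws a separate anchor for each coordinate, so its order grows with the dimension (see Weihs et al., 2018, for independence testing). Two anchors are enough.

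## 7 Conclusions

We determined the smallest batch on which a calibration loss can certify downstream decisions. It is $2C-1$ for general tasks with at least three actions, and $2s$ for $s$-local tasks with at least four actions when $s<C$. CSD attains these values with an unbiased estimator and no internal hyperparameters. The three examples used by ESD are the case $C=2$. The best exponent relating the loss to regret at these batch sizes remains open.
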